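# Learning Mixtures of Gaussians at Vanishing Separation with a Maximum-a-posteriori Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parameter estimation for a mixture of $k$ spherical Gaussians in $\mathbb R^d$ when a "maximum-a-posteriori" oracle reports the most likely component of any sample. Mahalanabis, who introduced this model, required separation of order $\sqrt{\ln(dk/\varepsilon)}$. Unsupervised algorithms have since reached $\sqrt{\ln k}$, and cannot go below it with polynomially many samples. We show that the oracle breaks this barrier. For components with a common known variance, we give a polynomial time algorithm that works at constant separation, and even at separation $\ln\ln k/\sqrt{\ln k}$. We assume that every label occurs with inverse polynomial probability, and that the weights have undergone an inverse polynomial random perturbation. The means are not perturbed. We prove that below $\sqrt{\ln k}$ neither assumption can be dropped, and that our separation is optimal up to a factor doubly logarithmic in the size of the problem.

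## 1 Introduction

How far apart must the components of a Gaussian mixture be if its parameters are to be learned efficiently? [Mahalanabis 11] studied this question for a learner who can ask an expert for the most likely component of a sample. The main theorem of that paper recovers a mixture of spherical Gaussians to accuracy $\varepsilon$ when the means are $\Omega(\sqrt{\ln(d/(\varepsilon w_{min}))})$ standard deviations apart. The unsupervised algorithms of the time, such as [Vempala 02], needed a power of $k$ or $d$.

This advantage has since disappeared. Separation $O(\sqrt{\ln k})$ suffices for polynomial sample complexity without any oracle [Regev 17, Kwon 20]. Polynomial time was achieved at separation $(\ln k)^{1/2+c}$ by [Liu 22], and at $O(\sqrt{\ln(k/\varepsilon)})$ by [Diakonikolas 25] when all pairwise distances are comparable. Moreover, [Regev 17] proved that separation $o(\sqrt{\ln k})$ requires superpolynomially many unlabeled samples. Below this threshold one can still learn the distribution [Do 26], but not its parameters. Tensor methods avoid separation by requiring the means, or their tensor powers, to be linearly independent [Hsu 13, Bhaskara 14]. They run in polynomial time when $d\ge k^{\Omega(1)}$, whereas the barrier already appears in dimension $O(\ln k)$.

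We show that the oracle lowers the threshold from $\sqrt{\ln k}$ to roughly its reciprocal, under two conditions that we prove necessary. At such separations the oracle's label usually differs from the component that generated the sample, so we cannot treat it as a slightly noisy true label. We use the shape of the decision regions instead. Near any component, they determine the log-densities up to a common affine function and a small number of scalars. The unlabeled distribution then determines what is left.

Several ingredients come from earlier work. It is classical that a simple cell complex determines its convex lifting up to scale and an affine term [Aurenhammer 87]. Our Lemma 6 is a quantitative version for the part of the complex that samples can reach. The Gaussian mass of decision boundaries also appears in [Diakonikolas 26]. The perturbation model is in the spirit of smoothed analysis [Spielman 04]. We also use Prony's method, score matching [Hyvärinen 05, Hyvärinen 07] and barycentric spanners [Awerbuch 08]. The lower bounds adapt the moment counting argument of [Regev 17].

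Section 2 describes the model and the results. Section 3 contains the lemmas, the algorithm and the lower bounds. Section 4 lists open questions.

## 2 Summary of Contributions

### 2.1 Learning with Maximum-a-posteriori Oracle

Let $\mu=\sum_{j=1}^k w_jN(u_j,\sigma^2I_d)$, where $k$ and $\sigma$ are known and the means and weights are not. As in [Mahalanabis 11], the learner draws samples from $\mu$. For any sample $x$ it may request $\mathrm{MAP}(x)$, the index that maximizes $w_jN(u_j,\sigma^2I_d)(x)$. It cannot query other points. Let $A_j$ be the set of points with label $j$. We use three conditions.

* The means are **$\Delta$-separated** if $|u_j-u_l|\ge\Delta\sigma$ for all $j\ne l$.
* The mixture is **$\gamma$-visible** if $\mu(A_j)\ge\gamma$ for all $j$.
* The weights are **$\xi$-perturbed** if $w_j=\bar w_je^{\zeta_j}/W$. Here $\bar w$ is an arbitrary unknown positive probability vector, the $\zeta_j$ are independent and uniform in $[-\xi,\xi]$, and $W$ is the normalizer. The means and $\bar w$ are fixed before $\zeta$ is drawn.

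Visibility asks only that the oracle use each label occasionally. The separation condition of [Mahalanabis 11] implies it with $\gamma=w_{min}/2$, by inequality (29) there.

### 2.2 Mixture of Gaussians

We measure the size of the problem by $P=dk/(\gamma\xi\varepsilon\delta)$.

**Theorem 1.** *(Restated from Theorem 12, Section 3.2) There is an algorithm which, given $\Delta,\gamma,\xi,\varepsilon,\delta\in(0,1]$, uses*

$$P^{O(1)}\exp\!\big(O(\Delta^{-2}\ln^2(e/\Delta))\big)\tag{1}$$

*samples, MAP calls and time, and has the following guarantee. For any $\Delta$-separated means and $\xi$-perturbed weights, the probability that the mixture is $\gamma$-visible and the output fails to satisfy*

$$\forall i,\qquad |\hat u_i-u_i|\le\varepsilon\sigma,\qquad|\hat w_i-w_i|\le\varepsilon w_i\tag{2}$$

*is at most $\delta$.*

The bound (1) is polynomial in $P$ whenever $\Delta=\Omega(\ln\ln P/\sqrt{\ln P})$. This includes every constant separation, and also $\Delta=\ln\ln k/\sqrt{\ln k}$.

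**Table 1:** Separation needed to learn the parameters, for unit variances and weights of order $1/k$.

| | Separation | Oracle | Polynomial | Further conditions |
|---|---|---|---|---|
| [Mahalanabis 11] | $\sqrt{\ln(dk/\varepsilon)}$ | MAP | time | |
| [Regev 17, Kwon 20] | $\sqrt{\ln k}$ | none | samples | |
| [Liu 22] | $(\ln k)^{1/2+c}$ | none | time | |
| [Diakonikolas 25] | $\sqrt{\ln(k/\varepsilon)}$ | none | time | comparable distances |
| Theorem 1 | $\ln\ln k/\sqrt{\ln k}$ | MAP | time | visibility, perturbed weights |

The next theorem shows that our further conditions are needed, and that they do not make the unsupervised problem easy.

**Theorem 2.** *Consider learners that draw $P^{O(1)}$ samples, have unlimited time, and achieve (2) with probability at least $1/2$.*

*(a) If $\Delta=o(1/\sqrt{\ln P})$, there is no such learner under the hypotheses of Theorem 1, even for $d=1$.*

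*(b) If $\Delta=o(\sqrt{\ln k})$, there is no such learner once any one of the following is removed and the other two are kept: the oracle; visibility (with $w_{min}$ replacing $\gamma$ in $P$); the perturbation (with $\xi$ omitted from $P$).*

Theorem 1 improves the separation, but it does not subsume the theorem of [Mahalanabis 11]. That theorem allows unknown unequal variances, has a much smaller polynomial, and makes a number of MAP calls independent of $\varepsilon$. Our exponent is a very large absolute constant, which we have not tried to optimize.

## 3 Detailed Results

### 3.1 Notations and Auxiliary Lemmas

Rescale so that $\sigma=1$. We write $N_u$ for both the density and the measure of $N(u,I_d)$. Put

$$L=C_0\big(\ln P+\Delta^{-2}\ln^2(e/\Delta)\big),\qquad p=\lceil300\sqrt L/\Delta\rceil,\qquad K=10^7,$$

where $C_0$ is a sufficiently large absolute constant. In Sections 3.1 and 3.2, $o(\cdot)$ refers to $C_0\to\infty$, uniformly in all other parameters. Since $\ln L/(\Delta\sqrt L)\le(\ln C_0+4)/\sqrt{C_0}$, we have

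$$P=e^{o(L)},\qquad L^{O(p)}=e^{o(L)},\qquad p=o(L),\qquad\Delta\ge L^{-1/2}.\tag{3}$$

The components are learned one at a time. Fix $i$ and, for the analysis, place the origin at $u_i$. Define

$$\nu=N_0,\qquad f_j(x)=\ln w_j+u_j\cdot x-|u_j|^2/2,\qquad B(r)=\{j:|u_j|\le r\sqrt L\}.$$

Thus $\mu=\nu\sum_je^{f_j}$, the function $f_i$ is the constant $\ln w_i$, and MAP maximizes $f_j$. For an affine function $f$, let $\|f\|^2=\mathrm E_\nu f^2=f(0)^2+|\nabla f|^2$. On $A_j$ we have $\mu\le kw_jN_{u_j}$. Visibility therefore gives

$$w_j\ge\gamma/k,\qquad N_{u_j}(A_j)\ge\gamma/k,\qquad\mu(\,\cdot\mid A_j)\le(k/\gamma)N_{u_j}.\tag{4}$$

**Fact 3.** *(a) For every set $A$, $N_{u'}(A)^2\le e^{|u-u'|^2}N_u(A)$.*

*(b) Let $X$ be a standard Gaussian on an affine subspace and $f$ a nonzero affine function on it. Then $\Pr[|f(X)|\le t(\mathrm Ef(X)^2)^{1/2}]\le4t$.*

*(c) Let $\eta$ be a standard Gaussian conditioned on a convex set of positive measure. Then $\mathrm{Var}_\eta\, g\le\mathrm E_\eta|\nabla g|^2$ [Brascamp 76]. Every set $A$ has $\eta$-perimeter at least $\sqrt{2/\pi}\min\{\eta(A),1-\eta(A)\}$ [Bakry 96].*

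Part (a) is Cauchy–Schwarz. Part (b) follows by bounding the density of $f(X)$ near zero.

**Lemma 4.** *Let a convex polyhedron be a union of at most $k$ convex polyhedra with disjoint interiors. Any two of them with Gaussian measure at least $\alpha$ are joined by a chain in which consecutive polyhedra meet in a set of Gaussian surface measure at least $\alpha/k^2$.*

**Proof.** Otherwise, consider the union of the polyhedra reachable from the first. It shares surface measure less than $\alpha/4$ with the rest, and both sides have measure at least $\alpha$. This contradicts Fact 3(c). ■

For a set $S$ of at most three indices, let $H_S$ be the affine subspace on which the $f_a$, $a\in S$, agree. Let $x_S$ be its point nearest the origin. Call the weights *generic* if

$$|f_r(x_S)-f_a(x_S)|\ge e^{-L}\quad\text{whenever }|S|\in\{2,3\},\ H_S\neq\emptyset,\ a\in S,\ r\notin S.\tag{5}$$

Since $x_S$ does not depend on $\zeta_r$, (5) fails with probability at most $k^4e^{-L}/\xi$. Under (5), each nonempty $H_S$ has codimension $|S|-1$.

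For $S\subseteq B(K)$, let $C_S$ be the set of $x\in H_S$ at which the indices of $S$ attain $\max_{r\in B(K)}f_r(x)$. We call $C_a$ a *cell*, $C_{ab}$ a *facet* and $C_{abc}$ a *ridge*. The *mass* of a subset of $H_S$ is the integral of the density $\nu$ over it, with respect to volume in $H_S$. Write $m(S)$ for the mass of $C_S$.

Mass on $H_S$ is at most the standard Gaussian measure on $H_S$ centred at $x_S$. Also, a convex subset whose nearest point to the origin is $y$ has mass at most $e^{-|y|^2/2}$, because $|x|^2\ge|y|^2+|x-y|^2$ on it.

**Lemma 5.** *Assume (5). Let $|S|\in\{2,3\}$ and $m(S)\ge\beta>0$. There is a set $F\subseteq C_S$ of mass at least $\beta/2$ with the following property. For each $c\in S$ there is a unit vector $n\perp H_S$ such that $F+tn\subseteq C_{S\setminus c}$ for $0\le t\le\beta e^{-2L}$. These translations reduce $\nu$ by at most a factor $2$. In particular $m(S\setminus c)\ge\beta^2e^{-3L}$.*

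**Proof.** Let $a\in S$. By (5) and Fact 3(b), for each $r\notin S$ the part of $H_S$ where $|f_a-f_r|\le\beta e^{-L}/(8k)$ has mass at most $\beta/(2k)$. Remove these parts from $C_S$ to obtain $F$.

Take $n$ parallel to $H_{S\setminus c}$ and perpendicular to $H_S$, oriented so that $f_c$ falls below the other functions of $S$. For $r\in B(K)$ the function $f_a-f_r$ is $2K\sqrt L$-Lipschitz, so no other index overtakes during the translation. The density is multiplied by $e^{-tn\cdot x_S-t^2/2}$, which is at least $1/2$ since $|x_S|^2\le2\ln(1/\beta)$. ■

The next lemma says that the oracle leaves at most $p$ local degrees of freedom. Let $\mathcal P$ be the collection of partitions of $\{1,\dots,k\}$ obtained by projecting the means on a direction $u_a-u_b$ and cutting at fewer than $p$ of the projected means. Each cut point goes to the part on its left. The collection depends only on the means, and $|\mathcal P|\le(k+1)^{p+2}$.

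**Lemma 6.** *Assume visibility and (5). There are a partition $\{J_b\}\in\mathcal P$ and a linear space $\mathcal L$ of families of affine functions indexed by $B(16)$, with $\dim\mathcal L\le p$, such that the following hold.*

*(a) Every $h\in\mathcal L$ has the form $h_j=\lambda_bf_j+g_b$ for $j\in J_b\cap B(16)$, with $\lambda_b$ real and $g_b$ affine.*

*(b) Let $(h_j)_{j\in B(K)}$ be affine functions with $h_i=0$, $\|h_j\|\le L^3$ and*

$$\nu(A_a\cap\{h_a<h_b\})\le e^{-KL}\quad\text{for all }a,b\in B(K).\tag{6}$$

*Then some $h'\in\mathcal L$ satisfies $\|h_j-h_j'\|\le e^{-50L}$ for all $j\in B(16)$.*

**Proof.** *Step 1: each facet has a scale, and ridges equate scales.* Let $h$ be as in (b). Markov's inequality applied to $e^{(f_r-f_i)/2}$ gives $\nu(f_r\ge f_i)\le w_i^{-1/2}e^{-|u_r|^2/8}$. Summing over $r\notin B(K)$ gives $\nu(C_a\setminus A_a)\le e^{-KL}$. So (6) holds for $C_a$ with the bound $2e^{-KL}$.

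Let $m(ab)\ge\beta=e^{-KL/3}$. Write

$$h_a-h_b=\lambda_{ab}(f_a-f_b)+e_{ab},\qquad\nabla e_{ab}\perp u_a-u_b .$$

Then $\|e_{ab}\|$ is the root mean square of $h_a-h_b$ under the standard Gaussian on $H_{ab}$. Suppose it exceeds $e^{-52L}$. By Fact 3(b), $|h_a-h_b|\ge\beta e^{-52L}/16$ on a part of mass at least $\beta/4$ of the set $F$ of Lemma 5. From each such point, $h_a-h_b$ keeps its sign for distance $\beta e^{-53L}$ along both normals. One normal enters $C_a$ and the other enters $C_b$, so the sign is wrong along one of them. The wrong points have measure at least $\beta^2e^{-53L}/8>4e^{-KL}$, a contradiction. Hence $\|e_{ab}\|\le e^{-52L}$.

Call a ridge *heavy* if $m(abc)\ge e^{-KL/7}$. By Lemma 5 the last paragraph applies to its three facets. Add the three decompositions and evaluate at $x_{ab}$, which has norm at most $\sqrt{KL}$. By (5),

$$|\lambda_{ca}-\lambda_{cb}|\le e^{-51L+o(L)}.\tag{7}$$

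Say that facets $ca$ and $cb$ are *linked* if there is a chain $a=r_0,\dots,r_n=b$ with every ridge $cr_{t-1}r_t$ heavy. This is an equivalence relation. Chains need at most $k$ steps, so (7) also holds for linked facets.

*Step 2: a graph.* Join $a$ and $b$ if $m(ab)\ge e^{-288L}$, and let $G$ be the connected component of $i$. By (4) and Fact 3(a), cells indexed by $B(16)$ have measure at least $e^{-257L}$. Lemma 4 gives $B(16)\subseteq G$. If $G=\{i\}$ there is nothing to prove.

Put $\rho=24\sqrt L$. For every edge $ab$, the facet $C_{ab}$ contains a point $y_{ab}$ with $|y_{ab}|\le\rho$. The inequality $f_a(y_{ab})\ge f_i(y_{ab})$ gives $|u_a|\le3\rho$ for all $a\in G$. Lemma 5 gives $\nu(C_a)\ge e^{-579L}$.

*Step 3: linking the facets of one cell.* Fix $c\in G$ and put $n_r=(u_r-u_c)/|u_r-u_c|$. Call a unit vector $v$ *capped* if $v\cdot x\le T:=20\rho$ on $C_c$. Say that facet $cr$ *faces* $v$ if

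$$m(cr)\,n_r\cdot v>\beta_1:=e^{-T^2/2-580L}.$$

We claim that some facet faces each capped $v$, and that any two such facets are linked.

Every line in direction $v$ that meets $C_c$ leaves it at a height $t\le T$. For such $t$, the standard normal distribution function and density satisfy $\Phi(t)\le\sqrt{2\pi}e^{T^2/2}\varphi(t)$. Integrating over the lines gives

$$\nu(C_c)\le\sqrt{2\pi}\,e^{T^2/2}\sum_rm(cr)(n_r\cdot v)_+ .$$

So some facet faces $v$.

Now put $T'=\sqrt{2\ln(2/\beta_1)}\ge T$, and project $C_c\cap\{v\cdot x\ge-T'\}$ on $v^\perp$. The image is convex. It is subdivided by the images of the truncated facets with $n_r\cdot v>0$. Truncation removes mass at most $\beta_1/2$ from any facet, so a facet facing $v$ has an image of Gaussian measure at least $\beta_1/2$. Lemma 4 joins any two of these images by a chain with common boundaries of measure at least $\beta_1/(2k^2)$.

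Each such boundary is the image of a part of a ridge lying at heights in $[-T',T']$. Projection does not increase volume, so this ridge has mass at least $\varphi(T')\beta_1/(2k^2)\ge\beta_1^3\ge e^{-KL/7}$. This proves the claim. (If $d=1$, only one facet can face $v$.)

Each capped direction thus selects one class of linked facets. Facing is an open condition, so the class is constant along any path of capped directions.

Define a graph $\Gamma_c$ on $G\setminus\{c\}$ by joining $a$ and $b$ if $|n_a+n_b|\ge1/10$, or if $ab$ is an edge of $G$. For $y\in C_a$ and $x\in C_c$ we have $n_a\cdot(x-y)\le0$. Hence $n_a\cdot x\le\rho$ on $C_c$ for every $a\in G\setminus\{c\}$. For each edge $ab$ of $\Gamma_c$, the shorter arc from $n_a$ to $n_b$ is capped:

* If $|n_a+n_b|\ge1/10$, every convex combination of $n_a$ and $n_b$ has norm at least $1/20$.
* If $ab$ is an edge of $G$, both inequalities hold with the same point $y=y_{ab}$. So $v\cdot x\le\rho$ for every unit $v$ in the cone of $n_a,n_b$. Also $n_a\ne-n_b$, since $\nu(C_c)>0$.

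If $ca$ is an edge of $G$, then facet $ca$ faces $n_a$. We conclude that *two edges $ca,cb$ of $G$ are linked whenever $a$ and $b$ are connected in $\Gamma_c$.*

*Step 4: few cells are exceptional.* Call $c$ a *pinch* if $\Gamma_c$ is disconnected. In that case take $a,b$ in different components. Every $n_r$, $r\in G\setminus\{c\}$, is within $0.1$ of $-n_a$ or $-n_b$, hence within $0.2$ of $\pm n_a$.

If there is a pinch, fix one, say $c_0$, and let $v$ be its vector $n_a$. From any other pinch, the direction to $u_{c_0}$ is within $0.2$ of $\pm v$, so all directions to means of $G$ are within $0.6$ of $\pm v$. Therefore

$$|(u_r-u_c)\cdot v|\ge|u_r-u_c|/2\ge\Delta/2\quad\text{for every pinch $c$ and every }r\in G\setminus\{c\}.$$

So there are at most $12\rho/\Delta+1<p$ pinches. Two vertices on the same side of a pinch $c$ along $v$ are adjacent in $\Gamma_c$. The two sides are therefore the components of $\Gamma_c$, and no edge of $G$ joins them.

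Cut $G$ at the pinches into at most $p$ closed slabs along $v$, so that consecutive slabs share one pinch. If there is no pinch, $G$ is the only slab. Each slab induces a connected subgraph, because a path that leaves it must return through the same pinch. By Step 3, any two edges of a slab with a common endpoint are linked. By (7), all edges of slab $b$ have scales within $e^{-51L+o(L)}$ of a single number $\lambda_b$.

For any numbers $(\lambda_b)$ there is exactly one family $h'$ on $G$ with $h_i'=0$ and $h_a'-h_r'=\lambda_b(f_a-f_r)$ for all $a,r$ in slab $b$. Let $\mathcal L$ consist of these families, restricted to $B(16)$. This gives (a). Summing the decompositions of Step 1 along a path from $i$ gives (b). ■

We next show that the unlabeled distribution removes the remaining freedom. This needs two elementary lemmas. The first is a form of Prony's method.

**Lemma 7.** *Let $n\ge1$, $0<\beta\le1$ and $y_0,\dots,y_n\in[0,2]$, with $|y_a-y_0|\ge2\beta$ for $a\ge2$. Put $\iota=1$ if $|y_1-y_0|\le\beta$, and $\iota=0$ otherwise. If $|\sum_ac_ay_a^t|\le\eta$ for $t=0,\dots,n$, then $|c_0+\iota c_1|\le n(3/\beta)^n\eta$.*

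**Proof.** It suffices to find a polynomial of degree at most $n$, with values $1,\iota,0,\dots,0$ at $y_0,\dots,y_n$, whose coefficients have $\ell_1$ norm at most $n(3/\beta)^n$. If $\iota=0$, take $\prod_{a\ge1}(y-y_a)/(y_0-y_a)$.

If $\iota=1$, multiply $Q=\prod_{a\ge2}(y-y_a)$ by the linear interpolant of $1/Q$ at $y_0,y_1$ (a constant if they coincide). Between these points, $|1/Q|\le\beta^{-n}$ and $|(1/Q)'|\le(n-1)\beta^{-n}$. So the interpolant has norm at most $3n\beta^{-n}$, while $Q$ has norm at most $3^{n-1}$. ■

**Lemma 8.** *Let $\phi(y)=e^y-be^{\lambda y}$ with $b,\lambda$ real, and let $|A|\ge a>15\eta>0$. The set $\{y:e^y\ge a,\ |\phi(y)-A|\le\eta\}$ has length at most $16\sqrt{\eta/a}$.*

**Proof.** Since $\phi'$ changes sign at most once, the set is a union of at most two intervals. Suppose it contains $y,y+h,y+2h$ with $0<h\le1$. Put $r=e^{\lambda h}$ and $E=e^y(e^h-r)$. Then

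$$\phi(y+h)-r\phi(y)=E,\qquad\phi(y+2h)-r\phi(y+h)=e^hE,$$

and both are within $(1+r)\eta$ of $A(1-r)$. Hence $|E|\le2(1+r)\eta/h$ and $|A(1-r)|\le3(1+r)\eta/h$. It follows that

$$\frac h3\le\frac{|e^h-r|+|1-r|}{1+r}\le\frac{5\eta}{ah},$$

where the first inequality is checked separately for $r\le2$ and $r>2$. Each interval thus has length at most $2\sqrt{15\eta/a}$. ■

**Lemma 9.** *With probability at least $1-2e^{-L}$ over $\zeta$, the following holds if the mixture is visible. Let $B(10)\subseteq J\subseteq B(16)$. Let $f'_j=\ln w_j'+u'_j\cdot x-|u_j'|^2/2$, $j\in J$, be any functions such that:*

1. *$\|f_j'\|\le L^5$, $w_j'\le e^{L/10}$, $|u_j'-u_j|\le\sqrt L$, and the $u'_j$ are $\Delta/2$-separated;*
2. *for some $\{J_b\}\in\mathcal P$, reals $\lambda_b$ and affine $g_b$, we have $\|f_j'-\lambda_bf_j-g_b\|\le e^{-28L}$ for $j\in J_b\cap J$;*
3. *the function $\mu'=\nu\sum_{j\in J}e^{f_j'}$ satisfies $|\ln(\mu'/\mu)|\le e^{-28L}$ outside a set of $\nu$-measure $e^{-L/3}$.*

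*Then $|\max_{j\in J}e^{f_j'}-\max_{j\le k}e^{f_j}|\le e^{-L}$ outside a set of $\nu$-measure $e^{-L/7}$.*

**Proof.** We restrict both mixtures to a short line segment. If few components differ, Lemma 7 compares them. If many differ, then many of the random numbers $\zeta_j$ are nearly determined by a short description, which is unlikely.

Put $s=90p$ and $\beta=L^{-8}$, so that $6s\le L$. Take one or two $\Delta/2$-separated sets, each of at most $3s$ points of norm at most $6\sqrt L$. There is a vector $v$ of length $L^{-3}$ such that, within each set, the numbers $e^{u\cdot v}$ differ by at least $6\beta$. Indeed, a random unit vector in the span of the points shrinks a given difference by a factor $L^3$ or more with probability at most $L^{-5/2}$, and there are fewer than $L^2$ differences. For each $S\subseteq B(5)$ of size $3s$, fix such a vector $v_S$ for $\{u_j\}_{j\in S}$.

*The exceptional event.* A *description* consists of:

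* a partition $\{J_b\}\in\mathcal P$;
* sets $S'\subset S\subseteq B(5)$ of sizes $s$ and $3s$;
* for each part, three numbers $\lambda_b,\kappa_b,\kappa_b'$ in $e^{-28L}\mathbb Z\cap[-e^{L/2},e^{L/2}]$.

There are at most $e^{87pL+o(pL)}\le e^{sL}$ descriptions. Given a description and a point $Z$, define for $j\in J_b\cap B(10)$

$$c_j=We^{f_j(Z)},\quad y_j=e^{u_j\cdot v_S},\quad c_j'=e^{\kappa_b}c_j^{\lambda_b},\quad y_j'=e^{\kappa_b'}y_j^{\lambda_b}.$$

Note that $\ln c_j-\zeta_j$, $y_j$ and $y_j'$ do not depend on $\zeta$. The description *fits* $(Z,\zeta)$ if

$$\Big|\sum_{j\in B(10)}\big(c_jy_j^t-c_j'(y_j')^t\big)\Big|\le e^{-27L}\quad\text{for all integers }0\le t\le L,\tag{8}$$

and if, for all distinct $l,r\in S'$,

$$c_l\ge e^{-21L},\qquad|c_l-c'_l|\ge e^{-21L},\qquad y_l'\le2,\qquad|y_l-y_r'|\ge2\beta.\tag{9}$$

Fix $Z$, the description, and all $\zeta_j$ with $j\notin S'$. Suppose it fits for two values of $(\zeta_l)_{l\in S'}$. When we subtract the two sums in (8), only the terms indexed by $S'$ remain. By Lemma 7 and (3), the two values of $c_l-\iota_lc_l'$ differ by at most $e^{-26L}$ for each $l\in S'$. Here $\iota_l\in\{0,1\}$ depends only on the description.

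Hold the first solution fixed and apply Lemma 8 with $y=\ln c_l$ and $a=e^{-21L}$. Each $\zeta_l$ is confined to a set of length $16e^{-2.5L}$, which has probability at most $e^{-2L}$. So the description fits with probability at most $e^{-2sL}$. For every $Z$, some description fits with probability at most $e^{-L}$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-L}$,

$$\nu\{Z:\text{some description fits }(Z,\zeta)\}\le1/2.\tag{10}$$

Assume (10), and let $f'$ be as in the lemma.

*Typical points.* Call $x$ *typical* if the inequality in condition 3 holds at $x$, $|x|\le\sqrt d+\sqrt L$, $|u\cdot x|\le\sqrt L|u|$ for every $u$ among the $u_j$ and $u_j'$, and

$$e^{-L}\|f_j'-f_j\|\le|f_j'(x)-f_j(x)|\le2\sqrt L\,\|f_j'-f_j\|\quad\text{for all }j\in J.$$

The other points have measure at most $2e^{-L/3}$. Fix any $v$ of length $L^{-3}$. By Fact 3(a), for $Z$ outside a set of measure $e^{-L/7}$, all the points $Z+tv$ with integer $0\le t\le L$ are typical. Call such $Z$ *good for $v$*.

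At a typical point, a term $e^{f_j}$ or $e^{f_j'}$ whose mean has norm $r\sqrt L$ is at most $e^{(0.1+r-r^2/2)L}$. So all terms are at most $e^{0.6L}$. Those with $j\notin B(5)$ are at most $e^{-3L}$, and those with $j\notin B(10)$ are at most $e^{-31L}$. Consequently, at typical points,

$$\Big|\sum_{j\in B(10)}(e^{f_j}-e^{f_j'})\Big|\le e^{-27.4L+o(L)}.\tag{11}$$

Call $j$ *wrong* if $j\in B(5)$ and $\|f_j'-f_j\|>e^{-2L}$. At typical points, an index that is not wrong has $|e^{f_j}-e^{f_j'}|\le e^{-1.4L+o(L)}$. A wrong index has

$$e^{f_j}\ge e^{-17.5L-o(L)},\qquad|e^{f_j}-e^{f_j'}|\ge e^{-20.5L-o(L)}.\tag{12}$$

*There are fewer than $3s$ wrong indices.* Otherwise let $S$ consist of $3s$ of them, and let $Z$ be good for $v_S$. We may assume $|\lambda_b|\le L^6$ and $\|g_b\|\le L^8$. This is forced if $|J_b\cap J|\ge2$, and otherwise we can take $\lambda_b=0$. Round

$$\lambda_b,\qquad\kappa_b=g_b(Z)+(1-\lambda_b)\ln W,\qquad\kappa_b'=\nabla g_b\cdot v_S$$

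to the grid. Then $c_jy_j^t=We^{f_j(Z+tv_S)}$, and $c_j'(y_j')^t$ equals $We^{f_j'(Z+tv_S)}$ up to relative error $e^{-28L+o(L)}$. Since $1/e\le W\le e$, (11) gives (8), and (12) gives the first two inequalities of (9) throughout $S$. Also $y_l'\le2$ there.

Join distinct $l,r\in S$ if $|y_l-y_r'|<2\beta$. Each $r$ gives rise to at most one edge. So every subgraph has no more edges than vertices, and the graph is 3-colourable. Take $S'$ inside a largest colour class. The resulting description fits $(Z,\zeta)$. This holds for every good $Z$, contradicting (10).

*Conclusion.* Let $S$ be the set of wrong indices. Choose $v$ for the two sets $\{u_j\}_{j\in S}$ and $\{u_j'\}_{j\in S}$, and let $Z$ be good for $v$. By (11),

$$\Big|\sum_{j\in S}\big(e^{f_j(Z)}e^{tu_j\cdot v}-e^{f_j'(Z)}e^{tu_j'\cdot v}\big)\Big|\le e^{-1.4L+o(L)}\quad\text{for integers }0\le t\le L.$$

Each node $e^{u_j\cdot v}$ or $e^{u_j'\cdot v}$ has at most one other node within $2\beta$, and that node belongs to the other family. By Lemma 7, each $e^{f_j(Z)}$ with $j\in S$ is within $e^{-L}$ of zero or of some $e^{f_l'(Z)}$, and conversely. We have already seen the same for indices outside $S$. So the two maxima differ by at most $e^{-L}$. ■

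### 3.2 Learning Algorithm and Analysis

We count arithmetic operations, including $\exp$ and $\ln$, and suppress rounding in the linear programs and in the following two tools.

**Fact 10.** *(a) [Awerbuch 08] Let a compact set span $\mathbb R^n$. With $\mathrm{poly}(n)$ linear optimizations over it, one can find a basis, consisting of points of the set, in which all its points have coordinates in $[-2,2]$. Such a basis is called a barycentric spanner.*

*(b) [Renegar 92] A polynomial of degree $n$ in $q$ variables can be minimized over a box, to additive error $\eta$, in time $(nq)^{O(q)}$ times a polynomial in $\ln(1/\eta)$ and the length of the input.*

A grid search over $p$ scales at precision $e^{-L}$ would take superpolynomial time. Fact 10(b) lets us do the search in time $L^{O(p)}$. The common affine term is handled by score matching, in which it can be eliminated in closed form.

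Put $M=\lceil e^{(K+1)L}\rceil$ and $R=\sqrt{2\ln(k/\gamma)}+1=o(\sqrt L)$.

**Subroutine 1: EstimateComponent**

*Input:* an index $i$, a labeled sample $X$, and rough centres $z_1,\dots,z_k$. Write $z=z_i$.

1. Let $U=\{j:|z_j-z|\le(K+1)\sqrt L\}$ and $J=\{j:|z_j-z|\le15\sqrt L\}$. Generate $\lceil e^L\rceil$ points from $N_z$. Let $\mathcal K$ be the polytope of affine families $(h_j)_{j\in U}$ such that $h_i=0$, $|h_j|\le L^2$ at the generated points, and $h_j(x)\ge h_l(x)$ whenever $(x,j)\in X$ and $j,l\in U$.

2. Restrict the families in $\mathcal K$ to $J$, and represent them by their coefficients in the basis $1,(x-z)_1,\dots,(x-z)_d$. Adjoin the coordinate vectors multiplied by $e^{-45L}$, and compute a barycentric spanner. Let $h^1,\dots,h^q$ be its members that come from $\mathcal K$. For $\alpha\in[-2,2]^q$ and $\theta\in\mathbb R^d$, put
$$h^\alpha=\sum_a\alpha_ah^a,\qquad F_\alpha=\ln\sum_{j\in J}e^{h_j^\alpha},\qquad\mu_{\alpha,\theta}=N_\theta\, e^{F_\alpha}.$$

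3. Define the convex 1-Lipschitz function
$$\psi(x)=\max\Big\{\max_{j\ne i}\frac{(x-z)\cdot(z_j-z)}{\sqrt L\,|z_j-z|},\ \max_{a,j}\frac{|h^a_j(x)|}{L^4},\ \frac{|x-z|}{e^L}\Big\}.$$
Put $\Omega=\{\psi\le1\}$ and $\chi=\min\{1,(2-\psi)_+\}$. Let $\hat{\mathrm E}$ denote the average over $M$ fresh samples. With $\mathbf s=\nabla\ln\mu_{\alpha,\theta}=\theta-x+\nabla F_\alpha$, let
$$\hat D(\alpha,\theta)=\hat{\mathrm E}\big[\chi\,\mathbf s\cdot\mathbf s+2\,\mathrm{div}(\chi\mathbf s)\big].$$
The minimizer in $\theta$ is $\theta(\alpha)=\hat{\mathrm E}[\chi(x-\nabla F_\alpha)-\nabla\chi]/\hat{\mathrm E}\chi$. Put $\Psi(\alpha)=\hat D(\alpha,\theta(\alpha))$.

4. Divide $[-2,2]^q$ into $L^{O(q)}$ cubes of side at most $L^{-7}$. In each cube, find an $\alpha$ that minimizes $\Psi$ to within $e^{-80L}$. Define $w_j',u_j'$ by $w_j'N_{u_j'}=N_{\theta(\alpha)}e^{h_j^\alpha}$. Keep $\alpha$ if the $u_j'$ are $\Delta/2$-separated, $|u_j'-z_j|\le R+1$ and $w_j'\le(2k/\gamma)w_i'$ for all $j\in J$. Among the kept points, select the one with smallest $\Psi$.

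5. Draw $M$ fresh labeled samples, and let $x^*$ be the first with label $i$. Let $j^*$ maximize $h_j^\alpha(x^*)$. Output $\hat u_i=u_{j^*}'$. As $\hat w_i$, output the average of $\mathbf 1_\Omega\exp(h^\alpha_{j^*}-F_\alpha)$ over $M$ further samples.

**Algorithm 2: Learning Algorithm for Mixture of Gaussians**

1. Draw $M$ samples and label them with MAP, obtaining $X$.
2. Let $z_j$ be the average of the samples with label $j$.
3. Run EstimateComponent for $i=1,\dots,k$.

The algorithm stops with failure if a step is undefined or if $q>p$.

**Lemma 11.** *Suppose the mixture is visible, and (5) and the assertion of Lemma 9 hold for $i$. With probability at least $1-e^{-L/8}$, the output of Algorithm 2 satisfies $|\hat u_i-u_i|\le e^{-L/4}$ and $|\hat w_i-w_i|\le e^{-L/4}$.*

**Proof.** We use a bounded number of sampling events, each of which fails with probability at most $e^{-L/7+o(L)}$.

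*Rough centres.* By (4) and Jensen's inequality applied to exponential moments, the mean of $\mu(\cdot\mid A_j)$ is within $\sqrt{2\ln(k/\gamma)}$ of $u_j$. Its second moment about $u_j$ is at most $dk/\gamma$. Chebyshev's inequality gives $|z_j-u_j|\le R$ for all $j$. Hence $B(K)\subseteq U$ and $B(10)\subseteq J\subseteq B(16)$.

*Steps 1 and 2.* By Gaussian tail bounds, the functions $f_j-f_i$, $j\in U$, are $O(L)$ at the generated points. So this family lies in $\mathcal K$. The empirical second moment matrix of $(1,x-z)$ over those points is at least $I/2$. So every $h\in\mathcal K$ has $\|h_j\|\le\sqrt2(1+R)L^2\le L^3$.

For each $a$, the intersections of $A_a$ with halfspaces have VC dimension at most $d+1$. By the $\varepsilon$-net theorem [Blumer 89], any such set that misses $X$ has $\mu$-measure at most $e^{o(L)}/M$. As $\nu\le\mu/w_i$, every $h\in\mathcal K$ satisfies (6). By Lemma 6, each $h^a$ is within $e^{-50L}$ of $\mathcal L$ on $J$.

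Suppose $q>p$. Then some combination of the $h^a$, with largest coefficient of absolute value $1$, has all coordinates at most $e^{-50L+o(L)}$. Expanding it in the adjoined vectors shows that its coefficients in the spanner are at most $e^{-5L+o(L)}$, a contradiction. So $q\le p$. The spanner property also gives $\alpha^*\in[-2,2]^q$ such that $h^{\alpha^*}$ and $(f_j-f_i)_{j\in J}$ differ by at most $2e^{-45L}$ in each coordinate.

*Step 3.* Gaussian tail bounds give $\nu(\Omega)\ge1-e^{-L/2+o(L)}$. So $\hat{\mathrm E}\chi\ge w_i/2$ and $|\theta(\alpha)-z|\le3e^L$. Define

$$D(\alpha,\theta)=\mathrm E_\mu\big[\chi\,|\nabla\ln\mu_{\alpha,\theta}-\nabla\ln\mu|^2\big].$$

The function $\chi$ is Lipschitz with compact support. Integration by parts therefore shows that $\mathrm E\hat D=D-D_0$ for a constant $D_0$. For $\alpha\in[-2,2]^q$ and $|\theta-z|\le3e^L$, the integrand of $\hat D$ is bounded by $e^{3L}$ and is $e^{3L}$-Lipschitz in $(\alpha,\theta)$. Hoeffding's inequality over a net gives $|\hat D-D+D_0|\le e^{-80L}$ uniformly on this set.

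We now bound $D(\alpha^*,u_i)$. Let $\mu_J=\sum_{j\in J}w_jN_{u_j}$, and let $\pi_j=w_jN_{u_j}/\mu$ be the posterior. Then

$$\nabla\ln\mu-\nabla\ln\mu_J=\sum_{j\notin J}\pi_j\,(u_j-\bar u),$$

where $\bar u(x)$ is a convex combination of the means in $J$. By Jensen's inequality,

$$\mathrm E_\mu\big[\chi|\nabla\ln\mu-\nabla\ln\mu_J|^2\big]\le\sum_{j\notin J}w_j(|u_j|+16\sqrt L)^2e^{-(|z_j-z|-R-2\sqrt L)^2/2}\le e^{-80L}.$$

On the support of $\chi$, the function $h_j^{\alpha^*}-(f_j-f_i)$ and its gradient are at most $e^{-43L}$ in size. So $|\nabla\ln\mu_{\alpha^*,u_i}-\nabla\ln\mu_J|\le e^{-42L}$ there. It follows that

$$D(\alpha^*,u_i)\le e^{-79L},\qquad D(\alpha^*,\theta(\alpha^*))\le e^{-78L}.\tag{13}$$

The two scores in (13) differ by the constant vector $\theta(\alpha^*)-u_i$, which therefore has norm at most $e^{-L}$.

*Step 4.* Let $\alpha$ be any point of the cube containing $\alpha^*$. Then $\|h^\alpha_j-(f_j-f_i)\|\le L^{-3}$, and $|h_j^\alpha-h_j^{\alpha^*}|\le L^{-2}$ on the support of $\chi$. Hence $|\nabla F_\alpha-\nabla F_{\alpha^*}|=O(L^{-3/2})$ there, and $|\theta(\alpha)-u_i|=O(L^{-3/2})$. This gives

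$$u_j'=u_j+O(L^{-3/2}),\qquad\ln(w_j'/w_i')=\ln(w_j/w_i)+O(1/L).$$

So the point found in this cube is kept. By (13), the selected point, which we call $\alpha$ from now on, has $D(\alpha,\theta(\alpha))\le e^{-70L}$.

Apply the Poincaré inequality of Fact 3(c) on $\Omega$, using $\mu\ge w_i\nu$, and then Chebyshev's inequality. After all $w_j'$ are multiplied by a suitable common constant, the function $\mu'=\sum_{j\in J}w_j'N_{u_j'}$ satisfies

$$\nu\big(\Omega\cap\{|\ln(\mu'/\mu)|>e^{-28L}\}\big)\le e^{-13L}.\tag{14}$$

We check the conditions of Lemma 9 for $f_j'=\ln(w_j'N_{u_j'}/\nu)=f_i'+h_j^\alpha$. Condition 3 follows from (14). Condition 2 follows from Lemma 6(a), because $h^\alpha$ is within $2qe^{-50L}$ of $\mathcal L$.

For condition 1, choose $x\in\Omega$ with $|\ln(\mu'/\mu)(x)|\le1$, $\mu(x)\le10\nu(x)$ and $|u_i'\cdot x|\le3|u_i'|$. Most points under $\nu$ qualify. At this point

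$$e^{f_i'}\le\mu'/\nu\le ke^{2qL^4}e^{f_i'},\qquad w_i/e\le\mu'/\nu\le10e.$$

Since $|u_i'|\le2R+1$, we get $-o(L^5)\le\ln w_i'\le o(L)$. Together with the tests in step 4 and the bound $\|h_j^\alpha\|\le2qL^3$, this gives condition 1.

*Step 5.* The point $x^*$ is independent of $f'$, and by (4) its law is at most $(k/\gamma)\nu$. It lies in $A_i$, so $\max_je^{f_j(x^*)}=w_i$. Lemma 9 gives $|f_{j^*}'(x^*)-f_i|\le e^{-L+o(L)}$. Fact 3(b) gives $|f_j'(x^*)-f_i|\ge e^{-L/4}\|f_j'-f_i\|$ for all $j\in J$ simultaneously. Hence $\|f_{j^*}'-f_i\|\le e^{-L/2}$, and in particular $|\hat u_i-u_i|\le e^{-L/2}$.

It remains to treat the weight. Let $E$ be the part of $\Omega$ where $|\ln(\mu'/\mu)|>e^{-28L}$ or $|f_{j^*}'-f_i|>e^{-L/3}$. Then $\nu(E)\le e^{-12L}$. For $j\in B(2)$, Fact 3(a) gives $N_{u_j}(E)\le e^{-4L}$. For the other $j$, the first term of $\psi$ gives $N_{u_j}(\Omega)\le e^{-L/2+o(L)}$. So $\mu(E)\le e^{-L/3}$.

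On $\Omega\setminus E$, the function averaged in step 5 is within $3e^{-L/3}$ of $\pi_i$. Both functions take values in $[0,1]$, and $\mathrm E_\mu[\mathbf 1_\Omega\pi_i]=w_i\nu(\Omega)$. Hoeffding's inequality now gives $|\hat w_i-w_i|\le e^{-L/4}$. ■

**Theorem 12.** *Let the means be $\Delta$-separated and the weights $\xi$-perturbed. Algorithm 2 uses $e^{O(L)}$ samples, MAP calls and time. The probability that the mixture is $\gamma$-visible and (2) fails is at most $\delta$.*

**Proof.** Take a union bound over $i$ of the failure probabilities of (5), Lemma 9 and Lemma 11. The total is $e^{-L/8+o(L)}\le\delta$. By (3) and (4), $e^{-L/4}\le\varepsilon w_i$, so Lemma 11 gives (2).

The algorithm draws $O(kM)$ samples, and its linear programs have size $e^{O(L)}$. Only the minimization in step 4 needs further comment.

Let $\alpha_0$ be the centre of a cube, and let $\alpha$ be complex with $|\alpha-\alpha_0|_\infty\le L^{-6}$. On the support of $\chi$ we have $|h_j^\alpha-h_j^{\alpha_0}|\le1/L$. So $\sum_je^{h_j^\alpha}$ changes by a relative amount at most $2/L$. On the events of Lemma 11, $\Psi$ is therefore holomorphic on this polydisc and bounded by $e^{3L}$.

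By Cauchy's estimate, the Taylor polynomial of $\Psi$ of degree $\lceil L\rceil$ has error at most $2e^{3L}L^{-L}\le e^{-90L}$ on the cube. Power series arithmetic computes this polynomial in time $L^{O(q)}e^{O(L)}$, and Fact 10(b) minimizes it in time $L^{O(q)}$. There are $L^{O(q)}$ cubes, and $L^{O(q)}=e^{o(L)}$ by (3). Outside the events of Lemma 11, we stop the algorithm when it exceeds this time bound. ■

### 3.3 Lower Bounds

**Lemma 13.** *Draw a mixture from a prior under which all means lie in a fixed ball of radius $r$, and the oracle is either absent or a fixed function. Suppose that each possible output satisfies (2) with prior probability at most $p_0$. Let $t\ge10r^2$ be a positive integer and let $(3r^2/t)^{t/2}\le\eta\le1$. Then a learner with $N$ samples succeeds with probability at most*

$$p_0\,(3e^t/\eta)^{\binom{d+t}t}+2N\eta.$$

**Proof.** Centre the ball at the origin. In $L^2(N_0)$, the degree $n$ Hermite component of $N_u/N_0$ has squared norm $|u|^{2n}/n!$. So the part of $\mu/N_0$ above degree $t$ has norm at most $\eta$. The remaining part lies in a ball of radius $e^t$ in dimension $\binom{d+t}t$.

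Cover this ball by balls of radius $\eta$. This divides the mixtures into at most $(3e^t/\eta)^{\binom{d+t}t}$ classes of total variation diameter at most $2\eta$. Replacing the samples by samples from a fixed member of the class changes the success probability by at most $2N\eta$. After this replacement the law of the output depends only on the class, and each class contributes at most $p_0$. ■

**Proof of Theorem 2(a).** Suppose $P^A$ samples suffice. Take $d=1$, $\delta=1/2$ and $\gamma=\xi=\varepsilon=e^{-\ell}$, with $\ell\to\infty$. Put $t=\lceil(4A+1)\ell\rceil$ and $k=\lceil8t^2/\ell\rceil$. Then $k=O(\ell)$ and $e^{\ell}\le P\le e^{4\ell}$. Increasing $\Delta$ if necessary, assume $\Delta\ge1/\ell$ and $\Delta=o(\ell^{-1/2})$.

Choose, independently and uniformly,

$$u_j\in[2j\Delta,(2j+1)\Delta],\qquad\tau_j\in[(2j+1)\Delta,(2j+2)\Delta].$$

Define the base weights by

$$\ln(\bar w_{j+1}/\bar w_j)=(u_{j+1}-u_j)\big((u_j+u_{j+1})/2-\tau_j\big).$$

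Before perturbation, the oracle's thresholds are $\tau_1,\dots,\tau_{k-1}$. The perturbation moves each by at most $2\xi/\Delta$. Since $k\Delta^2\to0$, all weights are $\Theta(1/k)$. Every label thus has probability $\Omega(\Delta/k)\ge\gamma$.

The means and thresholds determine the mixture, and the perturbation changes their joint law by $O(k\xi/\Delta^2)=o(1)$ in total variation. We may therefore ignore it and condition on the thresholds, which fixes the oracle. Apply Lemma 13 with

$$r=O(k\Delta)=o(\sqrt t),\qquad\eta=e^{-t},\qquad p_0=(2\varepsilon/\Delta)^k\le e^{-4t^2}.$$

The success probability is at most $e^{-t^2}+2e^{-\ell}+o(1)$, a contradiction. ■

**Proof of Theorem 2(b).** Assume $\Delta\ge1$, and put $D=100\Delta$ and $\varepsilon=1/2$. A random choice gives $n$ unit vectors $v_a$ in dimension $d=O(\ln n)$ with $|v_a\cdot v_b|\le10^{-3}$ for $a\neq b$. Let $s_1,\dots,s_n$ be independent and uniform in $\{1/4,1/3\}$.

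In each construction below, $n\le k\le n^{O(1)}$, and the means are $\Delta$-separated with norm at most $4D=o(\sqrt{\ln n})$. An output satisfying (2) determines all the $s_a$, so $p_0=2^{-n}$. Choose $t=\lfloor c\ln n\rfloor$ with $c$ so small that $\binom{d+t}t\le\sqrt n$. Lemma 13 applies with $\eta=n^{-A}$ for any fixed $A$. It bounds the success probability by $2^{-n}e^{O(\sqrt n\ln n)}+2Nn^{-A}$, which rules out polynomial $N$.

To check visibility, put $T=2\sqrt{\ln n}$ and $x_{ab}=10T(2v_a+v_b)$ for $a\ne b$. Define

$$Q_{ab}=\{x:|(x-x_{ab})\cdot v_l|\le T\text{ for all }l\}.$$

We have $N_{x_{ab}}(Q_{ab})\ge1/2$, so $\mu(Q_{ab})\ge n^{-O(1)}$ by Fact 3(a). On $Q_{ab}$ we have $x\cdot v_a\ge18T$, $8T\le x\cdot v_b\le12T$, and $x\cdot v_l\le2T$ for all other $l$.

*Without the oracle.* Take $u_a=D(1+s_a)v_a$, equal base weights and $\xi=1$. Since $D=o(T)$, the label on $Q_{ab}$ is $a$. The mixture is thus always $n^{-O(1)}$-visible.

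*Without visibility.* To the previous mixture add means $4Dv$, where $v$ ranges over a maximal $1/2$-separated set of unit vectors. There are at most $5^d=n^{O(1)}$ of them. Give each a base weight $e^{8D^2+3}$ times that of an old component, so that $w_{min}\ge n^{-O(1)}$. For every $x$, some new mean has $4Dv\cdot x\ge2D|x|\ge u_a\cdot x$. So no old label is ever returned. Conditioning on $\zeta$ fixes the oracle.

*Without the perturbation.* For $a\ne b$, take $u_{ab}=D((1-s_a)v_a+s_av_b)$, with weight proportional to $e^{|u_{ab}|^2/2}$. By near orthogonality, these means are at least $D/5$ apart. The oracle maximizes $u_{ab}\cdot x$. Since every $s_a$ lies in $(0,1/2)$, it returns the indices of the largest and second largest of the numbers $v_l\cdot x$, in that order. It therefore does not depend on the $s_a$. It returns $(a,b)$ on $Q_{ab}$, so the mixture is $n^{-O(1)}$-visible. ■

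## 4 Conclusion

For visible mixtures with a common known variance and slightly perturbed weights, the maximum-a-posteriori oracle allows polynomial time parameter learning at separation $\ln\ln P/\sqrt{\ln P}$. No learner can reach $o(1/\sqrt{\ln P})$ with polynomially many samples. Without the oracle, the same class requires separation $\Omega(\sqrt{\ln k})$.

Three questions remain. The first is to remove the factor $\ln\ln P$. The second is to handle unknown or unequal variances; in the latter case the cells are no longer convex and Lemma 6 does not apply. The third is to reduce the degree of the polynomial, and in particular to make the number of oracle calls logarithmic in $1/\varepsilon$.
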